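# Recovering Inverted Neural Networks with Untied Thresholds from Noisy Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverted artificial neuron thresholds each input before summing, so a Heaviside network of such neurons is a hierarchy of $M$-of-$N$ rules. We study whether the rules that generated a dataset can be found efficiently from noisy random examples. We assume that thresholds on the same unit are separated, and that the feature density varies boundedly and smoothly along each axis. The density is unknown, and the features may be strongly dependent.

For two-layer networks of any width, a polynomial-time algorithm recovers every rule whose boundary carries non-negligible weight, and it returns no false rule. For networks with $D$ hidden layers, possibly fully connected, we recover all the hidden wiring and thresholds in time polynomial in the network size and $2^D$. This second result needs randomly perturbed skip connections to the output and a visibility condition on the data. For independent features and positive weights, a topological argument derives visibility from the frequencies of single rules and pairs of rules. With tied thresholds, or without the skip connections, the respective problems need superpolynomially many statistical queries.

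## 1 Introduction

A model is called interpretable when a person can read it, but what the reader usually wants is knowledge of the task. Siciliano, Bucarelli, Tolomei and Silvestri (2021) introduced Newron and its special case, the Inverted Artificial Neuron (IAN), with this aim. They proved that two-layer IAN networks are universal approximators, and they translated Heaviside networks into nested $M$-of-$N$ rules. They also displayed a network that spells out the true rule of the MONK-2 benchmark.

Universality does not guarantee such an outcome. Networks with different rules may compute the same function, and the right network may be computationally out of reach. Even finding one $M$-of-$N$ rule consistent with Boolean data is NP-hard (Pitt and Valiant 1988). Our question is therefore: *if the data come from an inverted network, can its rules be recovered in polynomial time?*

We give positive answers by using the property that distinguishes the architecture. Its thresholds sit on the edges, so each edge can have a threshold that no other edge uses.

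### 1.1 Motivating Example

Suppose the mean label is a weighted sum of a thousand rules on the same features. One of them is

$$\text{at least 3 of }\{x_1\ge 0.31,\ x_2\ge 0.52,\ x_3<0.47,\ x_4\ge 0.68,\ x_5<0.20\},$$

and no other rule cuts $x_1$ at $0.31$. Compare the examples just above this value with those just below it. The other 999 rules cancel. What remains is supported on the points where exactly two of the other four conditions hold.

This is a linear equation among indicator functions. It appears as a null vector of a moment matrix, whatever the correlations between the features, and that vector identifies the rule. No search over subsets of features is needed.

### 1.2 Contributions

The positive results assume untied thresholds and a smooth density, as defined in Section 3.

- We recover all non-negligible rules of a two-layer Heaviside IAN in polynomial time, for arbitrary output weights, rule sizes and overlaps (Theorem 5.1). Under a mixing condition this gives proper learning (Corollary 5.2).
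- We recover every hidden layer of a deep, possibly fully connected network that is visible and has perturbed skip connections. The time is polynomial up to logarithmic depth (Theorem 5.3).
- For independent features and unate rules, we derive visibility from simple frequency conditions (Theorem 5.4).
- We show that untied thresholds cannot be dropped from the first result, nor skip connections from the second (Proposition 5.5).

## 2 Related Work

Towell and Shavlik (1993) used $M$-of-$N$ rules to explain trained networks. The closest recovery theorem we know is that of Behr, Wang, Li and Yu (2022), who identify the terms of a sum of threshold conjunctions. They assume independent features, terms on disjoint sets of features, and bounded total size, and they leave overlapping terms open. Theorem 5.1 removes these three restrictions for untied thresholds and covers all $M$-of-$N$ rules. Its sample size is polynomial in the dimension, whereas theirs need only outgrow its logarithm.

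Read-once threshold networks can be learned with membership queries (Bshouty et al. 1994; Hancock, Golea and Marchand 1994). Some can be learned from random examples under special product distributions (Goldman, Kearns and Schapire 1993). Our networks reuse both features and hidden neurons.

In the smoothed framework of Spielman and Teng (2004), DNFs are learnable under perturbed product distributions (Kalai, Samorodnitsky and Teng 2009), and small juntas under perturbed Markov random fields (Chandrasekaran and Klivans 2025). Recent algorithms for constant-depth circuits under graphical models take quasipolynomial time (Feng et al. 2026).

Smoothed two-layer ReLU networks are learnable under Gaussian inputs (Awasthi, Tang and Vijayaraghavan 2021). Under a cryptographic assumption, this fails with three layers, and it fails with two layers under more general smoothed inputs (Daniely, Srebro and Vardi 2023). Those perturbation models differ from ours, so we claim no formal separation.

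We borrow several ideas. Comparing data on the two sides of a cutoff is the regression discontinuity design (Hahn, Todd and van der Klaauw 2001). Rolnick and Kording (2020) and Carlini, Jagielski and Mironov (2020) peel layers by locating singularities, using chosen queries. Abbe et al. (2021) and Allen-Zhu and Li (2023) show that exposing intermediate features in the output helps hierarchical learning. Unlike the latter, we do not need the contributions of the layers to decay with depth. Theorem 5.4 combines coning from a random point (Gromov 2010) with the correlation argument of Ding and Mossel (2014) for monotone sets.

## 3 The Untied Structure

### 3.1 Networks

A Heaviside IAN has hidden layers $1,\dots,D$. A neuron $u$ has $m_u\ge1$ incoming edges, from distinct units of the previous layer, and computes

$$S_u=\sum_{e\to u}z_e .$$

An edge leaving feature $i$ computes $\mathbf 1[x_i\ge b]$ or its complement, and is called a *literal*. An edge leaving a neuron $v$ computes $\mathbf 1[S_v\ge k]$ or its complement, for a *level* $k\in\{1,\dots,m_v\}$. Both of these are $M$-of-$N$ rules. Edges with thresholds outside the relevant range are constant and are deleted. We write $W$ for the number of edges.

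**Definition 1.** A network on $[0,1]^n$ is *$\delta$-untied* if the thresholds on each feature are at distance at least $\delta$ from one another and from $0$ and $1$, and the edges leaving each neuron use distinct levels.

Each literal defines a *wall* $\{x_i=b\}$, and the walls divide the cube into *boxes*. For a rule $R$, let $\partial R$ be the set of points at which changing one feature can change $R$.

### 3.2 Data

The learner receives independent copies of $(X,Y)$, where $X\in[0,1]^n$ has an unknown law $P$, $|Y|\le1$, and $\mathbb E[Y\mid X=x]=f(x)$. The noise is otherwise arbitrary.

**Definition 2.** $P$ is *$\kappa$-smooth* if it has a positive density $p$ such that, whenever $x$ and $x'$ differ only in coordinate $i$,

$$p(x')\le\kappa\,p(x),\qquad |p(x')-p(x)|\le\kappa\,|x_i'-x_i|\,p(x).$$

Every density $e^{-U}$ with $|\partial_iU|\le L$ is $e^L$-smooth, and the class is closed under mixtures. Moreover, *any* distribution on the cube becomes $2r^{-2}$-smooth when each feature receives independent Cauchy noise of scale $r\le1$, conditioned to stay in $[0,1]$.

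### 3.3 Note(s)

Separation in the first layer is typical. Independent thresholds with densities at most $1/\sigma$ on $[0,1]$ have it with probability at least $1-2W^2\delta/\sigma$.

To *recover to precision $\rho$* means to find all features, connections, directions and levels exactly, and all first-layer thresholds within $\rho$. Neurons are determined only up to their order and to *reflection*, which replaces $S_u$ by $m_u-S_u$ and adjusts the adjacent edges. Each algorithm is given the parameters in its running time.

## 4 Interpretability

In an untied network, every elementary change of the input has a single explanation.

**Proposition 4.1.** When $x$ crosses one wall, at most one neuron in each layer changes, and it changes by $\pm1$.

*Proof.* One literal changes, so one first-layer neuron changes by $\pm1$. Such a change crosses one level, which carries at most one edge. The claim follows by induction. ∎

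The change therefore follows one path, even in a fully connected network.

### 4.1 One wall

In a two-layer network, the jump of $f$ across a wall comes from one rule. It is supported where the other conditions of that rule have a prescribed sum. Smoothness will ensure that the data satisfy no misleading approximate equation there.

### 4.2 Two walls

In a deep network, crossing two walls can turn one edge on and another edge of the same layer off. If both edges enter the same neuron, nothing changes further up. If they enter different neurons, a generic output detects the difference. This tests whether two rules belong together without any knowledge of the higher layers.

## 5 Recoverability

The proofs of the following results are in the appendix.

### 5.1 Two-layer networks

The universal two-layer Heaviside networks of Siciliano et al., with a bias added, have the form

$$f=\alpha_0+\sum_{j=1}^N\alpha_jR_j,\tag{1}$$

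where each $R_j$ is an $M$-of-$N$ rule on literals with distinct features. Negating rules if necessary, we take $\alpha_j>0$. Our first theorem allows a more general output.

**Theorem 5.1.** Let $P$ be $\kappa$-smooth and let $f(x)=G(x,R_1(x),\dots,R_N(x))$, where the rules are $\delta$-untied and the unknown function $G$ is $\kappa$-Lipschitz in each $x_i$. Suppose that whenever crossing a wall turns $R_j$ on, $f$ jumps by an amount in $[\alpha_j/\kappa,\alpha_j]$, where $\alpha_j>0$.

There is an algorithm with time and sample size

$$\operatorname{poly}(n,\kappa,1/\delta,1/\eta,1/\rho,\log(1/\beta))$$

that outputs a list of rules. With probability at least $1-\beta$, each listed rule is one of the $R_j$, recovered to precision $\rho$, and every $R_j$ with $\alpha_jP(\partial R_j)\ge\eta$ is listed.

The width enters only through $N\le n/\delta$. Besides (1), the theorem covers the sigmoid output used for classification, provided the class probabilities lie in $[\frac1{2\kappa},1-\frac1{2\kappa}]$.

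**Corollary 5.2.** Suppose in addition that $f$ has the form (1) and that $\operatorname{Var}R_j\le\chi P(\partial R_j)$ for all $j$. Then in time $\operatorname{poly}(n,\kappa,\chi,1/\delta,1/\epsilon,\log(1/\beta))$ one finds, with probability at least $1-\beta$, a network $\hat f$ of the form (1) with at most $N$ rules and $\|\hat f-f\|_{L^2(P)}\le\epsilon$.

One may take $\chi=1$ for conjunctions, $\chi=n$ for independent features, and in general the relaxation time of the Gibbs sampler of $P$.

### 5.2 Deep networks

We now give each hidden neuron a skip connection to the output:

$$f(x)=\sum_u\gamma_uS_u(x)+G\big(x,(S_u(x))_{u\in\text{layer }D}\big).\tag{2}$$

The unknown function $G$ is $\kappa$-Lipschitz in each $x_i$ and otherwise arbitrary. It may be the usual IAN output layer, or any number of further layers of any kind.

**Definition 3.** The network is *$\eta$-visible* if both conditions below hold.

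- **(V1)** For each neuron $v$ in layers $1,\dots,D-1$, the bound $P(\partial\mathbf 1[S_v\ge k])\ge\eta$ holds at every level $k$ that carries an edge, and at two or more levels that do not.
- **(V2)** The edges entering each neuron in layers $2,\dots,D$ form a connected graph under the following relation. Two edges are adjacent if, with probability at least $\eta$, some two walls of the box of $X$, on different features, are such that crossing both turns one edge on and the other off.

Neither condition refers to the labels, or asks that a change reach the top of the network.

**Theorem 5.3.** Let $P$ be $\kappa$-smooth and let the network be $\delta$-untied and $\eta$-visible. After $P$, the network and $G$ are fixed, let the weights $\gamma_u\in[-1,1]$ be drawn independently, with densities at most $1/\sigma$.

There is an algorithm with time and sample size

$$\operatorname{poly}(n,W,2^D,\kappa,1/\delta,1/\eta,1/\sigma,1/\rho,1/\beta)$$

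that recovers all $D$ hidden layers of (2) to precision $\rho$, with probability at least $1-\beta$ over the weights and the examples.

The skip weights may be inverse-polynomial perturbations of zero. For $D=1$ the visibility conditions are empty, so the first layer is recovered whatever is built on top of it.

### 5.3 Visibility from frequencies

A rule is *unate* if it is monotone in each feature, with a fixed direction for each. All rules on first-layer neurons are unate, and so are all rules of a network with positive edge weights. Two rules *$\epsilon$-cross* if each of their four truth combinations has probability at least $\epsilon$.

**Theorem 5.4.** Let $P$ be a $\kappa$-smooth product distribution, and let the network be $\delta$-untied, with every edge computing a unate function of $x$. Suppose that:

1. for each neuron $v$ in layers $1,\dots,D-1$, we have $\epsilon\le P(S_v\ge k)\le1-\epsilon$ at every used level and at two unused levels;
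2. the edges entering each neuron in layers $2,\dots,D$ form a connected graph under $\epsilon$-crossing.

Then the network is $\eta$-visible with $\eta=(\epsilon\delta/(4n\kappa))^2$.

For positive networks, condition 2 excludes a real ambiguity. Suppose the inputs of a neuron are nonconstant and their graph is disconnected for every $\epsilon>0$. They then split into two groups, with every rule of one group implying every rule of the other. The neuron can be replaced by two neurons, one per group, without changing $f$.

### 5.4 Lower bounds

Our algorithms use the examples only through averages, so they are statistical query algorithms.

**Proposition 5.5.** Let $P$ be uniform and $K=\binom nk$. With tolerance $K^{-1/3}$, each of these tasks needs $\Omega(K^{1/3})$ statistical queries:

- (a) learning networks (1) with $k$ rules whose thresholds may be tied;
- (b) recovering untied networks (2) with $D=1$ and $\gamma=0$, even when $G$ consists of two more Heaviside IAN layers.

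### 5.5 Current limitations

The polynomials have large degree, we report no experiments, and we prove nothing about gradient descent. Smoothness excludes discrete features such as those of MONK-2. Theorem 5.3 adds skip connections to the original architecture, and it requires each neuron below layer $D$ to have at least two more inputs than outgoing edges. Sigmoid and $\tanh$-prod edges may occur inside $G$, but we do not recover them.

## 6 Conclusions and Future Work

Under the stated conditions, the rules of an inverted network can be computed from its noisy input-output data, even though they overlap and the features are dependent. Thresholds on the edges make this possible, because they let the data isolate one edge at a time. It remains open whether the factor $2^D$ is necessary, and whether similar guarantees hold for sigmoid edges of moderate slope or for gradient training.

# Supplementary Materials

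## A Recoverability Theorems

We may assume $\kappa\ge2$, and we may decrease $\rho$ by any polynomial factor. In particular, $\rho\le\delta/8$. Put $\Gamma=n\kappa/\delta$. There are at most $n/\delta\le\Gamma$ literals. Given the other coordinates, any $r$ coordinates have conditional density in $[\kappa^{-r},\kappa^r]$.

Each algorithm estimates polynomially many expectations of polynomially bounded variables, using fresh examples. By Hoeffding's inequality and a union bound, all estimates have the required inverse-polynomial accuracy with probability at least $1-\beta/2$. We work on this event.

### A.1 Measuring jumps

A literal $\ell$ has feature $i(\ell)$ and threshold $b_\ell$. Let $A$ be a set of one or two literals on distinct features. Its *face* is the intersection of their walls. Let $P_A$ be the measure with density $p$ on this face. Its total mass lies in $[\kappa^{-|A|},\kappa^{|A|}]$.

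For $x$ on the face and $t\in\{+,-\}^A$, write $g(x^t)$ for the limit of $g$ at $x$ from the sides specified by $t$. These limits exist for $f$, which is $\kappa$-Lipschitz in each coordinate inside each box. Define

$$J_\ell=\int\big(f(x^+)-f(x^-)\big)\,dP_\ell .$$

**Lemma 1.** In time polynomial in $\Gamma,1/\tau,1/\rho$, one can list true thresholds, each once and within $\rho$, including all those with $|J_\ell|\ge\tau$.

*Proof.* Let $F_i(a)$ be the integral of $fp$ over $\{x_i=a\}$. It is $2\kappa^2$-Lipschitz between consecutive thresholds, and it jumps by $J_\ell$ at $b_\ell$.

Divide $[0,1]$ into equal intervals of length $h\le\min(\rho/2,\tau/(48\kappa^2))$. The average of $F_i$ on an interval $I$ is $h^{-1}\mathbb E[Y\mathbf 1(X_i\in I)]$. Estimate it within $\tau/16$, and flag $I$ if the estimates for its two neighbours differ by more than $\tau/2$.

An interval containing a threshold with $|J_\ell|\ge\tau$ is flagged. An interval is not flagged if neither it nor its neighbours contain a threshold. The flagged midpoints therefore form separated clusters, each within $3h/2$ of one threshold. Keep one point from each cluster. ∎

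**Lemma 2.** Let $A$ consist of listed literals, and let $\phi$ be an efficiently computable $[-1,1]$-valued function of the other listed literals. Then $\int\phi\,f(x^t)\,dP_A$ and $\int\phi\,dP_A$ can be estimated within $17\Gamma^4\rho$ in polynomial time.

*Proof.* Let $\hat\phi$ be $\phi$ evaluated with the estimated thresholds $\hat b$. Average the variable

$$Y\hat\phi(X)\prod_{\ell\in A}\rho^{-1}\mathbf 1\big[\rho<t_\ell(X_{i(\ell)}-\hat b_\ell)<2\rho\big].$$

Each window lies on the correct side of its wall and within $3\rho$ of it. No other true or estimated threshold is that close.

Inside the windows, $fp$ differs from its limit $f(x^t)p(x)$ on the face by at most $12\kappa^2\rho\,p(x)$. This contributes a bias of at most $12\kappa^4\rho$. Next, $\hat\phi\ne\phi$ only when another coordinate is within $\rho$ of a threshold. That set has $P_A$-mass at most $2\rho\kappa^3n/\delta$.

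The total bias is at most $16\Gamma^4\rho$, and the variable is bounded by $\rho^{-2}$. For the second integral, replace $Y$ by $1$. ∎

Choosing $\rho$ small enough at the outset thus gives these integrals to any prescribed inverse-polynomial accuracy.

### A.2 Two-layer IAN

A *grid set* is a union of open boxes, or a union of the corresponding open pieces of one wall. Its mass $|E|$ is measured by $P$ or by $P_\ell$, respectively.

**Lemma 3.** If every point of a grid set $E$ differs from some point of a grid set $E'$ in at most two coordinates, then $|E|\le\Gamma^5|E'|$.

*Proof.* Suppose first that $E'$ is a union of boxes. An axis-parallel line that meets $E'$ gives it conditional probability at least $\delta/\kappa$. Hence the points within one coordinate change of $E'$ form a grid set of probability at most $\Gamma P(E')$. This step can be iterated.

Replace a set in a wall by the cylinder over it. This changes its mass by a factor of at most $\kappa$, and in the case of $E$ it adds at most one coordinate change. Altogether $|E|\le\kappa^2\Gamma^3|E'|$. ∎

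Let $R_j$ require at least $k$ of its $m$ literals, and let $\ell$ be one of them. Let $\Pi_\ell$ be the part of the wall of $\ell$ where exactly $k-1$ of the others hold. The jump of $f$ across this wall vanishes outside $\Pi_\ell$, and its sign on $\Pi_\ell$ is the direction of $\ell$. So the measure

$$d\nu_\ell=|f(x^+)-f(x^-)|\,dP_\ell$$

has mass $|J_\ell|$, and its density with respect to $P_\ell$ lies in $[\alpha_j/\kappa,\alpha_j]$ on $\Pi_\ell$. Once the sign of $J_\ell$ is known, Lemma 2 estimates integrals against $\nu_\ell$.

The set $\partial R_j$ consists of the points where $k-1$ or $k$ literals hold. From such a point we reach $\Pi_\ell$ by moving onto the wall and flipping at most one other literal. From $\Pi_\ell$ we reach $\partial R_j$ by leaving the wall. By Lemma 3,

$$\Gamma^{-6}\alpha_jP(\partial R_j)\le|J_\ell|\le\Gamma^5\alpha_jP(\partial R_j).\tag{3}$$

If $k\in\{1,m\}$, then $\Pi_\ell$ lies on one side of the wall of each other literal $\ell'$ of $R_j$. In that case, call a literal outside $R_j$ *shadowed* if it shares a feature with such an $\ell'$ and its threshold lies on the side that $\Pi_\ell$ avoids.

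**Lemma 4.** Let $V$ be a set of literals on features other than $i(\ell)$ that contains all the other literals of $R_j$. Let $y$ be the vector consisting of $1$ and the indicators $y_v=\mathbf 1[x_{i(v)}\ge b_v]$, $v\in V$. Put $M=\int yy^{\mathsf T}d\nu_\ell$. Then for each $v\in V$:

1. if $v$ belongs to $R_j$ or is shadowed, some $a$ with $a_v=1$ and $\|a\|^2\le2\Gamma^2$ has $a^{\mathsf T}Ma=0$;
2. otherwise, $a^{\mathsf T}Ma\ge\Gamma^{-6}|J_\ell|/4$ for every $a$ with $a_v=1$.

*Proof.* For a literal of $R_j$, use the equation defining $\Pi_\ell$. A shadowed literal is constant on $\Pi_\ell$. This proves part 1.

For part 2, start at any $x\in\Pi_\ell$ and move $x_{i(v)}$ next to $b_v$. If this flips a literal of $R_j$, then $1<k<m$, because $v$ is not shadowed. The $m-1$ literals other than $\ell$ then include both a true one and a false one at $x$, so one further coordinate change restores their sum.

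Placing $x_{i(v)}$ on either side of $b_v$ gives two points of $\Pi_\ell$, each within two changes of $x$, whose vectors $y$ differ only in $y_v$. At one of them, $|a\cdot y|\ge1/2$. By Lemma 3, the set $\Pi_\ell\cap\{|a\cdot y|\ge1/2\}$ has $P_\ell$-mass at least $\Gamma^{-5}P_\ell(\Pi_\ell)$. Its $\nu_\ell$-mass is therefore at least $\Gamma^{-6}|J_\ell|$. ∎

**Proof of Theorem 5.1.** Put $\tau_1=\Gamma^{-6}\eta$ and $\tau=\Gamma^{-11}\tau_1/2$. Apply Lemma 1, and estimate each listed $J_\ell$ within $\tau/4$. Call $\ell$ a *seed* if its estimate is at least $3\tau_1/4$ in absolute value.

By (3), every rule with $\alpha_jP(\partial R_j)\ge\eta$ contains a seed. Conversely, a seed has $|J_\ell|\ge\tau_1/2$, so (3) gives $|J_{\ell'}|\ge\tau$ for every literal $\ell'$ of its rule. All these literals are listed, and the signs of their estimates give their directions. It remains to reconstruct the rule of each seed.

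Fix a seed $\ell$, and let $V$ consist of the listed literals on other features. Put $\theta=\Gamma^{-6}\tau/4$ and $\lambda=\theta/(8\Gamma^2)$. Compute a symmetric estimate $\hat M$ within $\lambda/2$ of $M$ in operator norm. The matrix $M'=\hat M+\lambda I$ is positive definite and satisfies $M\preceq M'\preceq M+2\lambda I$. Therefore

$$\min_{a_v=1}a^{\mathsf T}M'a=1/(M'^{-1})_{vv}$$

is at most $\theta/2$ in case 1 of Lemma 4, and at least $\theta$ in case 2. This selects exactly the other literals of the rule and the shadowed literals in $V$.

If several literals on one feature are selected, their indicators $y_v$ have a common constant value on $\Pi_\ell$. We find this value from its $\nu_\ell$-mean. The literal of the rule has the largest threshold if the value is $1$, and the smallest if it is $0$.

Finally, $k-1$ is the $\nu_\ell$-mean of the sum of the other literals, and rounding its estimate gives it exactly. Output the resulting rules without duplicates. ∎

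**Proof of Corollary 5.2.** We have $N\le\Gamma$, and $\alpha_j\le2$ because $|f|\le1$. A rule missed by Theorem 5.1 satisfies $\|\alpha_j(R_j-\mathbb ER_j)\|_2^2\le2\chi\eta$. A recovered rule differs from the true one with probability at most $n\kappa\rho$.

So some affine combination of the recovered rules, with coefficients in $[-5\Gamma,5\Gamma]$, is within $\Gamma(\sqrt{2\chi\eta}+2\sqrt{n\kappa\rho})$ of $f$. Choose $\eta$ and $\rho$ to make this at most $\epsilon/2$.

Up to an additive constant, $\|\hat f-f\|_2^2$ equals $\mathbb E(\hat f(X)-Y)^2$. This is a convex quadratic in the coefficients of $\hat f$, determined by $O(N^2)$ bounded moments. Estimate these moments and minimize over the coefficient box, with total excess loss at most $\epsilon^2/2$.

For the values of $\chi$, a conjunction satisfies $\{R=1\}\subseteq\partial R$. In general, the Poincaré inequality for the Gibbs sampler gives

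$$\operatorname{Var}R\le\frac{t_{\rm rel}}n\sum_i\mathbb E\operatorname{Var}(R\mid X_{-i})\le t_{\rm rel}\,P(\partial R).\tag{4}$$

For independent features, the Efron–Stein inequality gives $t_{\rm rel}\le n$. ∎

### A.3 Deep IAN

A *cut* $c$ of depth $0$ is a first-layer threshold, with indicator $y_c=\mathbf 1[x_i\ge b]$. A cut of depth $d\ge1$ is a level $k$ of a neuron $v$ in layer $d$, with $y_c=\mathbf 1[S_v\ge k]$.

A cut is *used* if it carries an edge. In that case, let $u(c)$ be the neuron the edge enters, and let $s_c=+1$ or $-1$ according as the edge computes $y_c$ or $1-y_c$. Define

$$f_d=f-\sum_{u\text{ in layers }1,\dots,d}\gamma_uS_u .$$

For $r=1,2$, let $\Omega_r$ consist of the triples $(A,x,t)$ with $|A|=r$, $x$ on the face of $A$, and $t\in\{+,-\}^A$. Give it the measure $\mu$ that equals $P_A$ on each copy of each face. Write

$$\Delta g=g(x^t)-g(x^{-t}),\qquad \langle g\rangle_E=\frac1{\mu(E)}\int_E\Delta g\,d\mu .$$

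For distinct cuts $c,c'$ of the same depth and $s=\pm1$, put

$$E_c=\{\Delta y_c=1\}\subseteq\Omega_1,\qquad E^s_{cc'}=\{\Delta y_c=1,\ \Delta y_{c'}=-s\}\subseteq\Omega_2 .$$

By Proposition 4.1, at most $r$ cuts of each depth change on $\Omega_r$. Hence no other cut of the same depth changes on these two sets.

Call $(c,c',s)$ *matched* if both cuts are used, $u(c)=u(c')$, and $s=s_cs_{c'}$. We may assume $\eta\le(\delta/\kappa)^2$, and then (V2) also holds in layer 1. Put $\eta'=\eta/(2\kappa^2)$.

**Lemma 5.** Each cut satisfying the bound in (V1) has $\mu(E_c)\ge\eta'$. Each adjacent pair in (V2) has $\mu(E^s_{cc'})\ge\eta'$ for the matched sign $s$.

*Proof.* The set $\partial y_c$ is covered by the axis-parallel lines on which $y_c$ is not constant. Each such line meets a wall at a point where $y_c$ changes. At that point, $p$ is at least $1/\kappa$ times its integral along the line. Integrating over the lines and summing over directions gives $\mu(E_c)\ge\eta/\kappa$.

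Each box in the event of (V2) lies on the side $t$ or $-t$ of a piece of a face that belongs to $E^s_{cc'}$. The probability of the box is at most $\kappa^2$ times the mass of that piece, and each piece is charged at most twice. ∎

**Lemma 6.** Put $\zeta=\beta\sigma/(16W^2)$. With probability at least $1-\beta/2$ over $\gamma$, each of the following has absolute value at least $\zeta$ whenever it is defined:

1. $\langle f\rangle_{E_c}$, for $c$ of depth $0$;
2. $\langle f_{d-1}\rangle_{E_c}-\langle f_{d-1}\rangle_{E_{c'}}$, for distinct cuts of one neuron in a layer $1\le d<D$, with $c$ used;
3. $\langle f_d\rangle_{E^s_{cc'}}$, for distinct used cuts of depth $d<D$, with $(c,c',s)$ not matched.

*Proof.* The sets $E$ do not depend on $\gamma$, so each quantity is an affine function of $\gamma$. We compute the coefficient of $\gamma_{u(c)}$.

In case 1 it is $s_c$. In case 2 it is also $s_c$, since $c'$ is unused or its edge enters a different neuron. In case 3 it is $s_c$ if $u(c)\ne u(c')$, and $s_c-ss_{c'}=2s_c$ otherwise.

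Conditioning on the other weights, each quantity lies in $(-\zeta,\zeta)$ with probability at most $2\zeta/\sigma$. There are at most $4W^2$ quantities. ∎

Reflecting neurons only permutes these quantities and changes their signs. The conclusion therefore holds for whichever reflections the algorithm chooses.

**Proof of Theorem 5.3.** Assume the conclusion of Lemma 6. By case 1, every literal has $|J_\ell|\ge\zeta/\kappa$, so Lemma 1 finds all cuts of depth $0$.

We proceed through stages $d=0,\dots,D-1$. At the start of stage $d$, layers $1,\dots,d$ are known, and the weights of layers below $d$ have been estimated.

*Available estimates.* For cuts of depth $d$, the indicators of $E_c$ and $E^s_{cc'}$ are known functions of the literals on each face. So is $\Delta S_u$ for every known neuron $u$. There are $O(\Gamma^2)$ copies of faces, so Lemma 2 estimates $\mu(E)$, $\int_E\Delta f$ and $\int_E\Delta S_u$.

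Estimate the masses within $\eta'/4$, and *retain* the sets with estimated mass at least $\eta'/2$. These include all the sets of Lemma 5, and each has true mass at least $\eta'/4$. On a retained set, for any known coefficients $\hat\gamma_u\in[-2,2]$, we can thus estimate $\langle f-\sum\hat\gamma_uS_u\rangle_E$ within

$$\theta=2^{-D}\zeta/8 .$$

*Errors.* We maintain the bound $|\hat\gamma_u-\gamma_u|\le2^{j-1}\theta$ in layer $j$. On $\Omega_r$, the sum of $|\Delta S_u|$ over one layer is at most $r$. So $\langle f_{d-1}\rangle_{E_c}$ is estimated within

$$\theta+\sum_{1\le j<d}2^{j-1}\theta=2^{d-1}\theta .$$

Once the weights of layer $d$ are estimated, $\langle f_d\rangle_{E^s_{cc'}}$ is likewise estimated within $2^{d+1}\theta$. Both errors are at most $\zeta/8$.

*Step 1: the weights and used cuts of layer $d$.* Skip this step if $d=0$, since all cuts of depth $0$ are used. Let $v$ be a neuron of layer $d$, and consider its cuts $c$ with $E_c$ retained.

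If $c$ is unused, then on $E_c$ the value $S_v$ rises by one and no later neuron changes. Since $G$ is continuous in $x$, we get $\langle f_{d-1}\rangle_{E_c}=\gamma_v$. By (V1), at least two such cuts are retained.

Every used cut is retained as well. By case 2 of Lemma 6, its value is at distance at least $\zeta$ from all the others. So the retained unused cuts are exactly those whose estimate lies within $\zeta/2$ of another estimate. This identifies the used cuts. Any retained unused cut gives $\hat\gamma_v$ within $2^{d-1}\theta$, as required.

*Step 2: layer $d+1$.* Consider the retained sets $E^s_{cc'}$ for used cuts of depth $d$. If $(c,c',s)$ is matched, then $\Delta S_{u(c)}=s_c-ss_{c'}=0$. No neuron of layer $d+1$ or of a later layer changes, so $\langle f_d\rangle_{E^s_{cc'}}=0$. If the triple is not matched, case 3 of Lemma 6 gives an absolute value of at least $\zeta$.

Join $c$ and $c'$, with label $s$, when the estimate is smaller than $\zeta/2$ in absolute value. Only matched triples are joined, and by Lemma 5 all adjacent pairs of (V2) are joined. The connected components are therefore exactly the input sets of the neurons of layer $d+1$.

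The labels along a spanning tree determine the signs $s_c$ within a component up to one common sign. That choice is a reflection of the neuron. This completes the stage, and after stage $D-1$ all layers are known. ∎

**Remark 1.** Fully connected networks of every fixed depth can meet the hypotheses with polynomial parameters. Take positive edge weights and widths $N_0=n,N_1,\dots,N_D$ with $N_{d-1}\ge N_d(N_{d+1}+2)$ for $1\le d<D$. Give the edges leaving a neuron of layer $d$ the levels $1,\dots,N_{d+1}$. Arrange that each neuron of a layer $d<D$ receives the lowest edge of at least $N_{d+1}+2$ units.

Raising a unit just past its lowest edge adds one to a single neuron of the next layer. By induction, the neurons of layer $d$ can be moved independently through $0,\dots,N_{d+1}+2$, one wall per step. Thus (V1) and spanning trees for (V2) are witnessed by $O(W)$ boxes. Choose one of their centres uniformly and add Cauchy noise of scale $\delta/(Cn)$, for a large constant $C$. Then $\kappa$ is polynomial in $n/\delta$ and $\eta=\Omega(1/W)$.

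### A.4 Crossing rules

**Lemma 7.** Let $P$ be a $\kappa$-smooth product distribution. Let $z,z'$ be unate rules that are constant on boxes and never change together across one wall. Suppose they $\epsilon$-cross. Then, with probability at least $(\epsilon\delta/(4n\kappa))^2$, crossing some two walls of the box of $X$, on different features, takes $(z,z')$ from $(1,0)$ to $(0,1)$.

*Proof.* Label the values $(0,0),(1,0),(1,1),(0,1)$ by $L=0,1,2,3$ modulo $4$. Crossing a wall changes $L$ by $-1$, $0$ or $1$. The *turn* of a path of axis-parallel segments is the integer sum of these changes.

The turn around a $2\times2$ block of boxes is zero unless all four labels occur in it. Call a two-dimensional coordinate plane *bad* if it contains a block with all four labels. In any other plane, the turn around every rectangle is zero. Let $q$ be the largest probability, over pairs of directions, that the plane through $X$ is bad. We show that $q\ge\epsilon^2/(16n^2)$.

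*Lifting the labels.* For a base point $o$, put $x^{(j)}=(x_1,\dots,x_j,o_{j+1},\dots,o_n)$. Let $h(x)$ be $L(o)$ plus the turn along $o=x^{(0)},\dots,x^{(n)}=x$. Then $h\equiv L\pmod4$.

Call the line through $x$ in direction $i$ *good* if, for every $j>i$, the $(i,j)$-plane through $x^{(j)}$ is not bad. For two points of a good line, their paths from $o$ and the segment between them bound a union of rectangles in these planes. So the difference of their values of $h$ equals the turn along the segment.

If $o$ and $X$ are independent with law $P$, each $X^{(j)}$ has law $P$. We can therefore fix $o$ so that

$$\sum_iP(\text{the line through }X\text{ in direction }i\text{ is not good})\le n^2q.\tag{5}$$

*The lift is almost constant on each half.* For $r=0,1,2,3$, let $U_r=\{L\in\{r,r+1\}\}$ and $h_r=\lfloor(h-r)/4\rfloor$. The set $U_r$ is a level set of $z$ or $z'$, so after reversing some axes it is increasing. It meets a good line in a final segment, on which $h_r$ is constant.

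Split $U_r$ into two sets $B,B'$, each a union of level sets of $h_r$. Their indicators $g,g'$ are nondecreasing on good lines. Put $g_i=\mathbb E[g\mid X_1,\dots,X_i]$, and define $g_i'$ likewise. Let $\xi^+\ge\xi^-$ be two independent copies of $X_i$, sorted, and put

$$a_i=g_i(X_{<i},\xi^+)-g_i(X_{<i},\xi^-),$$

with $a_i'$ defined likewise. The martingale decomposition of covariance gives

$$-P(B)P(B')=\operatorname{Cov}(g,g')=\tfrac12\sum_i\mathbb E[a_ia_i'].$$

Since $|a_i|,|a_i'|\le1$, we have $a_ia_i'\ge-(a_i)_--(a_i')_-$. Only lines that are not good contribute to these negative parts. By Jensen's inequality, each has expectation at most the $i$-th term of (5). Hence $P(B)P(B')\le n^2q$.

Now assign each level set of $h_r$ to $B$ or $B'$ by a fair coin and take expectations. For independent $X,X'$ with law $P$, this gives

$$\Pr\big[X,X'\in U_r,\ h_r(X)\ne h_r(X')\big]\le4n^2q.\tag{6}$$

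*Going around the cycle.* Draw $X^0,\dots,X^3$ independently, with $X^r$ conditioned on $L=r$, and put $X^4=X^0$. If $h_r(X^r)=h_r(X^{r+1})$, then $h(X^{r+1})=h(X^r)+1$. This cannot hold for all four values of $r$. By (6), it fails for a given $r$ with probability at most $4n^2q/\epsilon^2$. So $16n^2q\ge\epsilon^2$.

Finally, in a block with all four labels, the box with value $(1,0)$ is diagonally opposite the box with value $(0,1)$. Given a bad plane, $X$ falls in such a box with probability at least $(\delta/\kappa)^2$. ∎

**Proof of Theorem 5.4.** The rules in condition 1 have variance at least $\epsilon/2$. By (4), their boundaries have probability at least $\epsilon/(2n)\ge\eta$, which gives (V1).

By Proposition 4.1, two edges of the same layer never change together across one wall. Lemma 7 then shows that every $\epsilon$-crossing pair is adjacent in the sense of (V2). ∎

### A.5 Lower bounds

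**Proof of Proposition 5.5.** For a set $T$ of $k$ features, let $S=\sum_{i\in T}\mathbf 1[x_i\ge1/2]$. Then

$$(-1)^S=1+2\sum_{j=1}^k(-1)^j\,\mathbf 1[S\ge j].$$

With $k$ copies of the neuron $S$, this is a network as in (a). With one copy, followed by $k$ one-input neurons and an output layer, it is a network as in (b). Recovering that copy reveals $T$, and hence the function.

These $K$ functions take values $\pm1$ and are orthogonal under the uniform distribution. By Blum et al. (1994), learning a class that contains $K$ such functions, with tolerance $K^{-1/3}$, requires $\Omega(K^{1/3})$ statistical queries. ∎
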